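# A No-Crossing Proof of Convergence for Microeconomic File Allocation

Claude

*Autonomous unpublished manuscript*

## Abstract

A short proof is given of the convergence theorem for the algorithm of Kurose and Simha, which divides one copy of a file among the nodes of a network. The proof rests on one observation. If the stepsize is below $1/L$, where $L$ bounds the curvature of the cost, then each participating node's marginal utility moves toward the current average but does not cross it.

For such stepsizes, and provided the participating nodes are chosen so that no share becomes negative, every reallocation is feasible and strictly improving, and the algorithm halts with an explicit bound on its excess cost. This range of stepsizes contains the one that the original derivation yields. Three necessary corrections to the original statement are identified. The same observation shows that a variant in which a node may give up its whole share converges geometrically to the exact optimum.

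## 1. Introduction

A distributed system can often improve its use of a resource by a simple rule: the nodes compare what a little more of the resource would be worth to each of them, and shift it toward those that value it most. Kurose and Simha [8] applied this rule to file allocation. Their main theorem says that, for a small enough stepsize, the resulting algorithm stays feasible, improves the allocation at each iteration, and converges.

In this paper we prove that theorem, with three corrections that cannot be avoided, by following the marginal utilities themselves. Think of their average as a price. Nodes above the price buy and nodes below it sell, and a small step carries no node across the price. Every trade is therefore profitable, which gives monotonicity. The highest marginal utility is pulled down at every step, which gives convergence. The only tools are the mean value theorem and the fact that a concave function lies below its tangents.

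Section 2 reviews earlier proofs and section 3 sets out the model. Section 4 states the algorithm and the theorem, and compares the statement with the original. Section 5 treats a variant that converges to the exact optimum, and section 6 concludes. The proofs are in the appendix, where Lemma 1 and Theorems 1 to 4 make up the whole of the main argument.

## 2. Convergence Proofs for Resource-Directed Algorithms

The algorithm descends from a continuous-time planning procedure of Heal [6]. The discrete analysis in [8] expands the change in utility to second order and rewrites the first-order term by a variance identity. It then bounds the two terms separately and treats the remaining Taylor series by a further argument. A journal version appeared as [9]; all our comparisons are with the report [8].

The simplest earlier proof known to us uses the *descent lemma*, the quadratic error bound for a function with Lipschitz gradient [2]. Arguments of this kind were given by Xiao and Boyd [11] for the center-free algorithms of Ho, Servi and Suri [7], without nonnegativity constraints. They adapt readily to the present algorithm. The quadratic bound and the variance identity show that each step gains a multiple of the variance of the marginal utilities, and the gains are then summed. A geometric rate requires a second estimate, derived from strong concavity. Nonnegativity is usually handled through the properties of Euclidean projection, as in [1].

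Our ingredients also have precedents. That all agents gain by trading at an averaged price is familiar from planning procedures such as [4]. Tracking an extreme value is standard in the study of agreement and load balancing [2]. Closest to our argument, Doan and Olshevsky [3] prove, as a first lemma in the analysis of a different protocol, that the largest and smallest marginal costs move monotonically. Our optimality certificate is the usual linearization bound of Frank and Wolfe [5].

The present proof differs in making a quantitative form of such monotonicity its only estimate of the step. This estimate concerns one node at a time, and it replaces the quadratic bound, the variance identity, the strong concavity estimate and the projection inequality. For finite termination alone, the descent argument is about as short as ours, and it permits stepsizes up to twice as large. The saving is that our one estimate also gives convergence of the allocations themselves, an iteration count of order $1/\epsilon$ in the tolerance $\epsilon$ (summing the gains gives $1/\epsilon^2$), and the geometric rate of section 5.

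## 3. Model Formulation

We use the model of [8], with nodes $N=\{1,\dots,n\}$, $n\ge2$, and the following quantities.

- $x_i$ is the share of the file held by node $i$. An allocation is *feasible* if all $x_i\ge0$ and $\sum_i x_i=1$.
- $\lambda$ and $\mu$ are the total access rate and the service rate of a node, with $0<\lambda<\mu$.
- $C_i$ is the mean communication cost of an access to node $i$.
- $k>0$ is the weight given to delay.

The utility to be maximized is

$$U(x)=-\sum_{i\in N}\Big(C_i+\frac{k}{\mu-\lambda x_i}\Big)x_i , \tag{1}$$

and $U^*$ denotes its maximum over feasible allocations. The marginal utility of node $i$, when it holds a share $t$, is

$$u_i(t)=-C_i-\frac{k\mu}{(\mu-\lambda t)^2}.$$

Since $-u_i'(t)=2k\lambda\mu/(\mu-\lambda t)^3$, we have

$$0<m\le -u_i'(t)\le L\quad(0\le t\le1),\qquad m=\frac{2k\lambda}{\mu^2},\quad L=\frac{2k\lambda\mu}{(\mu-\lambda)^3}. \tag{2}$$

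In particular, $U$ is strictly concave. Finally, put

$$R=\frac{k\mu}{(\mu-\lambda)^2}-\frac k\mu,\qquad D=C_{\max}-C_{\min}+R .$$

On $[0,1]$, each $u_i$ ranges over an interval of length $R$, and any two marginal utilities differ by at most $D$.

## 4. The Decentralized Algorithm and Its Properties

### 4.1 Algorithm Statement

Fix a stepsize $\alpha>0$ and a tolerance $\epsilon>0$. Starting from a feasible allocation, repeat the following steps, where $x$ is the current allocation.

(a) Compute $a_i=u_i(x_i)$ for every node.

(b) Choose a nonempty set $A$ of participating nodes such that, with $p=\frac1{|A|}\sum_{i\in A}a_i$,

$$x_i+\alpha(a_i-p)\ge0\quad(i\in A),\qquad x_j+\alpha(a_j-p)\le0\quad(j\notin A). \tag{3}$$

(c) Let $\sigma=\max_{i\in A}a_i-\min_{i\in A}a_i$. If $\sigma<\epsilon$, halt.

(d) Otherwise replace $x$ by $y$, where $y_i=x_i+\alpha(a_i-p)$ for $i\in A$ and $y_j=x_j$ for $j\notin A$.

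Our results hold for any choice of $A$ satisfying (3). Such a set can be found by repeated deletion, in the manner of [10]. Start with $A=N$ and delete the nodes whose proposed share $x_i+\alpha(a_i-p)$ is not positive. Some node survives, because the proposed shares sum to 1. Then recompute $p$ and delete any members with a negative proposed share, repeating until there are none. These later passes never delete a member with the largest $a_i$. Every deleted node has $a_i\le p$, so $p$ never falls, and (3) holds at the end.

### 4.2 Algorithm Properties: Feasibility, Monotonicity, Convergence and Optimality

**MAIN THEOREM:** *Let $0<\alpha<1/L$, and run the algorithm of section 4.1 from any feasible allocation. Then:*

1. *Every allocation is feasible.*
2. *Every reallocation increases $U$ by at least $\alpha(1-\alpha L)\epsilon^2/4>0$.*
3. *The algorithm halts after at most $nR/(\alpha m\epsilon)$ reallocations. If the halting test is omitted, the allocations converge.*
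4. *The allocation $x$ at which it halts satisfies $U^*-U(x)<\epsilon+(n-1)\alpha D^2$. If $\sigma=0$ and the nodes outside $A$ hold nothing, then $x$ is optimal.*

These four assertions are Theorems 1 to 4 of the appendix. The second contains Theorems 2 and 4 of [8]. Because it concerns the true change in utility, it makes Theorem 3 of [8] unnecessary.

### 4.3 Comparison with the Original Statement

Our statement departs from the wording of [8] in three places. In each, the literal wording is false.

**The stepsize.** Inequality (5) of [8], combined with the bounds (a)–(d) listed after it, gives the condition

$$\alpha<\alpha_0=\frac{\epsilon^2}{nLD^2}.$$

If $\epsilon\le D$, then $\alpha_0\le1/(nL)$, so our theorem covers this whole range. If $\epsilon>D$, the algorithm halts at once. In both cases Theorem 4 bounds the final loss by $\epsilon+\epsilon^2/L$.

The closed form printed in [8] contains an algebraic slip. It reads

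$$\alpha_1=\frac{\epsilon^2(\mu-\lambda)^4}{2nk\lambda E^2},\qquad E=(C_{\max}-C_{\min})\mu(\mu-\lambda)+\lambda k(2\mu-\lambda).$$

We cover $\alpha<\alpha_1$ as well whenever $\epsilon^2\mu(\mu-\lambda)\le nE^2$, since then $\alpha_1\le1/L$. For the four-node ring simulated in [8], $\alpha_1\approx2\times10^{-9}$ while $1/L=1/24$.

The printed bound cannot hold without some restriction. Multiplying $\mu,\lambda,k$ by $s$ leaves $U$ unchanged but multiplies $\alpha_1$ by $s^{-2}$. For example, take $n=2$, $C_1=C_2$, $\epsilon=10^{-3}$ and $(\mu,\lambda,k)=10^{-5}(1.5,1,1)$, so that $\alpha_1>39$. The stepsize $\alpha=1$ sends $(0.6,0.4)$ to about $(0.294,0.706)$, which is worse by symmetry and strict concavity.

**The set $A$.** The procedure in [8] makes only the first deletion pass. It then readmits excluded nodes with $a_j>p$, but at a feasible allocation there are none. Its output always satisfies the second half of (3). The first half is exactly the nonnegativity that [8] asserts and uses in its estimates. Our theorem thus covers every run of the original procedure in which that assertion is true.

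The assertion can fail, however. Take $(\mu,\lambda,k)=(2,1,2)$, $(C_1,C_2,C_3)=(21,25,29)$, $x=(1,0,0)$ and $\epsilon\le1$. The marginal utilities are $(-25,-26,-30)$, so one pass leaves $A=\{1,2\}$. Node 2 then receives the share $-\alpha/2$, however small $\alpha$ is. Repeating the deletion repairs this.

**Optimality.** The argument in [8] tacitly supposes that excluded nodes hold nothing. Take the same $\mu,\lambda,k$ with $(C_1,C_2)=(1,9)$, $\alpha<1/L=1/8$ and $x=(1-2\alpha,2\alpha)$. Here $u_1$ exceeds $u_2$ by at least 5 at every allocation. Node 2 is excluded, and the algorithm halts with $\sigma=0$ at a loss of at least $10\alpha$. A term of order $\alpha$ in assertion 4 is therefore unavoidable.

## 5. An Extension to Exact Optimality

The loss just described arises because an excluded node keeps its share. Suppose instead that such a node sells all it has:

$$y_i=\max\{0,\;x_i+\alpha(a_i-p)\},\qquad p\text{ chosen so that }\sum_{i\in N}y_i=1. \tag{4}$$

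Such a $p$ exists because the sum is continuous in $p$ and takes every positive value. This is the gradient projection method [1], whose geometric convergence is classical. It coincides with step (d) whenever $A=N$.

Theorem 5 obtains that convergence from the same lemma as the main theorem. For $0<\alpha<1/L$ and any feasible start, the loss after $t$ iterations of (4) is at most $(1-\alpha m)^tD$.

## 6. Conclusions and Future Work

Monotonicity and convergence of this algorithm have a common cause: with a stepsize below $1/L$, marginal utilities approach the price without crossing it. The proof uses only the separability of (1), the curvature bounds (2) and the resulting bounds on the marginal utilities. It therefore carries over to unequal service rates $\mu_i>\lambda$, with the constants adjusted.

The stepsizes that work best in the simulations of [8] are larger than both $1/L$ and $2/L$, and our argument does not explain them. Nor does it reach the discontinuous costs of the multiple-copy model in [8].

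## 7. Appendix: Mathematical Derivations

Write $a_i=u_i(x_i)$ and $b_i=u_i(y_i)$ for the marginal utilities before and after a step, and let $M=M(x)=\max_{i\in N}a_i$. For feasible $v,w$ and any constant $c$, concavity gives

$$U(w)-U(v)\le\sum_{i\in N}\big(u_i(v_i)-c\big)(w_i-v_i), \tag{5}$$

where $c$ cancels because both allocations sum to 1.

The lemma below says that no node crosses the price.

**LEMMA 1:** If $0\le\beta<1/L$, $x_i,y_i\in[0,1]$ and $y_i-x_i=\beta(a_i-p)$, then

$$b_i-p=\theta_i\,(a_i-p)\qquad\text{with}\quad 0<1-\beta L\le\theta_i\le1-\beta m .$$

**PROOF:** By (2) and the mean value theorem, $b_i-a_i=-h(y_i-x_i)$ for some $h\in[m,L]$. Take $\theta_i=1-\beta h$. ∎

Theorems 1 to 4 concern the algorithm of section 4.1. We begin with feasibility, which also lets us apply the lemma, with $\beta=\alpha$, to every node of $A$.

**THEOREM 1:** If $x$ is feasible, so is $y$.

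**PROOF:** The changes sum to zero because $p$ is the average over $A$. The new shares are nonnegative by (3). ∎

Monotonicity holds because buyers end above the price and sellers end below it.

**THEOREM 2:** If $0<\alpha<1/L$, then $U(y)-U(x)\ge\alpha(1-\alpha L)\sigma^2/4$.

**PROOF:** By (5) with $v=y$, $w=x$ and $c=p$,

$$U(y)-U(x)\ge\sum_{i\in N}(b_i-p)(y_i-x_i). \tag{6}$$

The terms outside $A$ vanish. By Lemma 1, each term in $A$ equals $\alpha\theta_i(a_i-p)^2\ge0$. Keep the term of one node with $|a_i-p|\ge\sigma/2$. ∎

Convergence holds because the highest marginal utility cannot fall indefinitely.

**THEOREM 3:** If $0<\alpha<1/L$, the sum of $\sigma$ over all reallocations is at most $nR/(\alpha m)$. Consequently there are at most $nR/(\alpha m\epsilon)$ reallocations, and without the halting test the allocations converge.

**PROOF:** By Lemma 1, every node of $A$ has $b_i-p\le(1-\alpha m)(M-p)$. So does every other node, since (3) gives it $b_j=a_j\le p$. Also, $M-p$ is the average over $A$ of the nonnegative numbers $M-a_i$, one of which is at least $\sigma$. Hence

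$$M(x)-M(y)\ \ge\ \alpha m(M-p)\ \ge\ \alpha m\sigma/n .$$

But $M$ always lies between $\max_iu_i(1)$ and $\max_iu_i(0)$, which differ by $R$. This bounds the sum of $\sigma$.

With the halting test, each reallocation has $\sigma\ge\epsilon$, which gives the count. Without it, each share moves by at most $\alpha\sigma$ per step, so its movements are absolutely summable and it converges. ∎

It remains to assess the allocation at which the algorithm halts.

**THEOREM 4:** For any $\alpha>0$, any feasible $x$ and any $A$ satisfying (3),

$$U^*-U(x)\ \le\ \sigma+D\sum_{j\notin A}x_j\ \le\ \sigma+(n-1)\alpha D^2 .$$

**PROOF:** Apply (5) with $v=x$, $c=M$ and $w$ optimal. Dropping the terms $(a_i-M)w_i\le0$ leaves

$$U^*-U(x)\le\sum_{i\in N}x_i\,(M-a_i). \tag{7}$$

Nodes outside $A$ have $a_j\le p$, so $M$ is attained in $A$. Thus $M-a_i\le\sigma$ on $A$. Outside $A$ we have $M-a_j\le D$ and, by (3), $x_j\le\alpha(p-a_j)\le\alpha D$. ∎

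This completes the proof of the main theorem. For the variant of section 5, we follow the lowest marginal utility as well as the highest. Let $\ell(x)=\min\{a_i:x_i>0\}$ and $S(x)=M(x)-\ell(x)$.

**THEOREM 5:** Let $0<\alpha<1/L$, let $x$ be feasible, and let $y$ be given by (4). Then

$$U^*-U(x)\le S(x),\qquad S(y)\le(1-\alpha m)S(x),$$

and $U(y)>U(x)$ unless $x$ is optimal. Hence the loss after $t$ iterations is at most $(1-\alpha m)^tD$, and the allocations converge to the optimum.

**PROOF:** The first inequality follows from (7). For the second, write $\ell=\ell(x)$ and note that $\ell\le p\le M$. Indeed, $p>M$ would make the new shares sum to less than 1, and $p<\ell$ would make them sum to more.

A node with $y_i=0$ has $a_i\le p$ and $y_i-x_i=\beta(a_i-p)$ for some $\beta\in[0,\alpha]$. By Lemma 1, $b_i\le p$.

A node with $y_i>0$ has taken the full step $\beta=\alpha$. It has $a_i\ge\ell$, because either $x_i>0$ or $a_i>p$. By Lemma 1,

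$$(1-\alpha m)(\ell-p)\le b_i-p\le(1-\alpha m)(M-p).$$

The two cases together give $S(y)\le(1-\alpha m)S(x)$.

If $x$ is not optimal, then $S(x)>0$, so $S(y)<S(x)$ and some node moves. By Lemma 1, each node that moves contributes a positive term to (6), and therefore $U(y)>U(x)$.

Finally, $S\le D$ at the start, which gives the bound on the loss. The feasible set is compact and $U$ is continuous and strictly concave, so the allocations converge to its unique maximizer. ∎
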